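# A Folk Theorem for Mean-Field Price Formation on Trees with Exponential Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

On a binomial tree with a finite horizon, market clearing among agents with exponential utilities determines the risk premium uniquely. We ask how much of this determinacy survives over long horizons. We fix finitely many populations with time-homogeneous data, an untraded common shock and an exogenous interest rate $r$. At least two populations are assumed to differ in their unhedgeable common exposures or their belief biases.

For the infinite-horizon economy with permanent income shocks and bounded premia, we prove a folk theorem: as $r\to0$, the set of equilibrium welfare vectors converges to an explicit convex set with non-empty interior. Every equilibrium satisfies one entropy inequality on time average. Conversely, take any bounded premium process that stays away from zero and satisfies this inequality with a uniform margin. For small $r$, some equilibrium coincides with it at each date with probability $1-O(e^{-c/r})$.

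In the finite-horizon model with generic data, a path-dependent change of size $O(e^{-cK})$ in the terminal liabilities makes the unique equilibrium follow such a process on all but the last $K$ dates. This holds with probability $1-O(e^{-cK})$, uniformly in the horizon. Parallel results hold for the Radner economy, in which probabilities are fixed and prices adjust.

**Keywords:** mean-field game, market clearing, incomplete markets, multiple populations, folk theorem, indeterminacy

## 1 Introduction

Mean-field games, introduced by Lasry & Lions [21] and Huang, Malhamé & Caines [17], have become a standard tool for deriving prices from market clearing; see Gomes & Saúde [14] and Fujii & Takahashi [13]. For agents with exponential utilities, Fujii & Sekine [12] characterize the risk premium by a quadratic mean-field backward stochastic differential equation (BSDE). Economies with finitely many agents lead to quadratic BSDE systems. These are solved under smallness conditions by Kardaras, Xing & Žitković [18] and Horst, Schmidek & Zhang [16], and in the Markovian case by Xing & Žitković [26]. Wang [25] shows that a related system, arising from a two-player game, can have several solutions. All of these works fix a finite horizon.

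Fujii [11] avoids the analytic difficulties by placing the stock on a binomial tree and solving for its transition probabilities. Backward induction gives a unique equilibrium, even with several populations, biased beliefs and an external order flow. He proposes the model as a way to compute excess returns from the agents' characteristics and to assess market stability.

This raises a question that uniqueness at each fixed horizon does not answer. If the horizon is long, and the liabilities at its end are known only approximately, what do the agents' characteristics imply about prices and welfare?

In this work we answer the question for finitely many populations with serially independent private shocks. With one population, the infinite-horizon equilibrium is unique and the finite-horizon equilibrium is stable uniformly in the horizon. Once two populations differ in the sense of Assumption 2.1, we obtain the following for time-homogeneous data.

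- **Welfare (Section 3).** As the interest rate tends to zero, the welfare vectors of infinite-horizon equilibria fill an explicit convex set of full dimension. Its constraints say that risk can at best be pooled, and that an agent can copy the trades of others.
- **Prices (Section 4).** Every equilibrium obeys one entropy inequality. At low interest rates, any bounded rule for the premium that stays away from zero and obeys the inequality with a uniform margin is reproduced exactly, except on exponentially rare dates. For rules with finite memory that stay away from zero, this criterion is sharp apart from the case of equality.
- **Finite horizon (Section 5).** For generic data, the same rules are produced in the model of [11], outside the last $K$ dates and with high probability, by changing the terminal liabilities by $O(e^{-cK})$.

The objective probabilities are endogenous in [11], but this is not the cause of the phenomenon. We treat at the same time the Radner economy with fixed probabilities and short-lived assets, a discrete version of the model in [18]. There, with unbiased agents and small one-period risks, the limit set contains both autarky and the complete-market outcome.

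Indeterminacy in incomplete markets is known in other settings. Examples include infinite state spaces (Mas-Colell [23]), exponential utilities with an endogenous interest rate (Calvet [4]), overlapping generations (Feng & Hoelle [8]) and financial frictions (Khorrami & Mendo [20]). Kehoe & Levine [19] prove generic determinacy for finitely many infinitely-lived agents with complete markets. Levine & Zame [22] give conditions under which incompleteness stops mattering for patient agents; their shocks are transitory, while ours are permanent. Constantinides & Duffie [6] rationalize a large class of price processes by choosing the incomes, whereas our infinite-horizon results keep the incomes fixed. We know of no earlier folk theorem that identifies the limiting welfare set of a competitive incomplete market, or of an earlier sharp criterion for its attainable price dynamics.

The method for welfare comes from repeated games. We use self-generation (Abreu, Pearce & Stacchetti [1]), enforcement on tangent hyperplanes (Fudenberg, Levine & Maskin [10]) and the score of Fudenberg & Levine [9]. Duffie et al. [7] use related invariant sets to prove existence of equilibria. For the amplification of end-of-game incentives, see Benoît & Krishna [3] and Chou & Geanakoplos [5]. Our agents are price takers and nobody is punished for deviating. The new steps are to compute the score of the market-clearing map, to show that heterogeneity gives full dimension, and to control continuation values while the premium is prescribed.

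Section 2 sets up the model and Sections 3–5 state the main results. Section 6 allows path-dependent data, Section 7 gives an example, and Section 8 concludes. The proofs are in the Appendix.

## 2 Exponential utility over finite and infinite horizons

### 2.1 The setup and notation

The money market account grows by the factor $\beta=1+r$ per period. The public shock at date $n\ge1$ is
$$\omega_n=(\sigma_n,\eta_n)\in\Omega:=\{0,1\}\times E .$$
Here $E$ is a finite set with at least two elements, carrying a probability $\pi$ with full support. A *public process* assigns a value to each node $(\omega_1,\dots,\omega_n)$. At a node of date $n$, we regard its next value $v_{n+1}$ as a function on $\Omega$.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for its supremum over all arguments. The relative entropy between Bernoulli laws is $H(q|p)$, and $\operatorname{logit}p=\log\frac p{1-p}$.

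There is one risky asset. A position $\varphi$ taken at date $n$ earns the excess payoff $\varphi(\sigma_{n+1}-q)$. If $p$ is the objective probability that $\sigma_{n+1}=1$, we call
$$\theta=\operatorname{logit}p-\operatorname{logit}q$$
the *premium*. We consider two ways in which it can adjust.

- **Tree model.** The number $q\in(0,1)$ is fixed and $p=p(\theta)$ adjusts. This is the model of [11]: the stock has excess returns $u>0>d$, the event $\sigma=1$ is an up-move, and $q=-d/(u-d)$. We keep $q$ fixed when $r$ varies.
- **Radner model.** The number $p\in(0,1)$ is fixed and the forward price $q=q(\theta)$ of the one-period claim $\sigma$ adjusts.

Statements apply to both models unless one is specified. We usually omit the argument $\theta$ from $p$ and $q$.

A *price system* is a bounded real public process $(\theta_n)$. It defines a law $\mathbb P$ under which, given the past, $\omega_{n+1}$ has distribution
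$$P^{\theta_n}:=\mathrm{Bernoulli}(p(\theta_n))\otimes\pi .$$
Every node has positive probability. We write $\mathbb E_n$ for conditional expectation and $P^\theta x$ for the mean of $x\in\mathbb R^\Omega$.

There are $m$ populations. Population $k$ has share $\mu_k>0$, risk aversion $\gamma_k>0$ and weight
$$w_k=\frac{\mu_k/\gamma_k}{\sum_j\mu_j/\gamma_j}.$$
As in [11, Section 5], its members may be biased. They replace $p$ by $p_k$, where $\operatorname{logit}p_k=\operatorname{logit}p+b_k$ for a constant $b_k$.

Each agent has private i.i.d. shocks $(\zeta_n)$, independent of everything else, with a law depending only on the population. Her endowment has increments $g_k(\omega_n,\zeta_n)$, where $g_k$ is bounded and measurable. Define the *exposure* $\ell_k\in\mathbb R^\Omega$ and the averages
$$\ell_k(\omega)=\log\mathbb E\,e^{-\gamma_kg_k(\omega,\zeta_1)},\qquad \bar\ell=\sum_kw_k\ell_k,\qquad \bar b=\sum_kw_kb_k .$$

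### 2.2 The individual optimization problem

Agents take the price system as given and use their subjective probabilities. Controls are adapted to the public shocks and the agent's own shocks, and are bounded at each date.

**Finite horizon** ($r\ge0$). Wealth follows $X_{n+1}=\beta X_n+\varphi_n(\sigma_{n+1}-q(\theta_n))$. The agent maximizes the expectation of $-\exp(-\gamma_k(X_N-F))$, with terminal liability
$$F=-\sum_{n=1}^Ng_k(\omega_n,\zeta_n)+\frac{\psi_k(\omega_1,\dots,\omega_N)}{\gamma_k}.$$
We call $\psi:\Omega^N\to\mathbb R^m$ the *perturbation*. In the tree model this is a special case of [11], with the factors $Y_n=(\eta_1,\dots,\eta_n)$ and $Z_n=(\zeta_1,\dots,\zeta_n)$.

**Infinite horizon** ($r>0$). Income is $e_n=e_0+\sum_{j=1}^ng_k(\omega_j,\zeta_j)$, and wealth follows
$$X_{n+1}=\beta(X_n+e_n-c_n)+\varphi_n(\sigma_{n+1}-q(\theta_n)).$$
Consumption $c_n$ is real-valued. The agent maximizes the expectation of $-\sum_n\delta_k^ne^{-\gamma_kc_n}$, where $\delta_k\in(0,1)$, subject to the no-Ponzi condition $\beta^{-n}\|X_n^-\|\to0$.

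For $x\in\mathbb R^\Omega$ put
$$[x]_\sigma=\log\sum_\eta\pi(\eta)e^{x(\sigma,\eta)},$$
$$U_k(x,\theta)=q[x]_1+(1-q)[x]_0-H(q|p_k),\qquad \alpha_k(x,\theta)=\theta+b_k+[x]_1-[x]_0 .$$
Let $\varrho_n=\beta^{N-n-1}$ for the finite horizon and $\varrho_n=r/\beta$ for the infinite horizon.

**Proposition 2.1.** *Fix a price system. For the finite horizon, define $v_k$ by $v_{k,N}=\psi_k$ and $v_{k,n}=U_k(\ell_k+v_{k,n+1},\theta_n)$. For the infinite horizon, let $v_k$ be the unique bounded public solution of $\beta v_{k,n}=U_k(\ell_k+v_{k,n+1},\theta_n)$. In both cases the optimal plan is unique, and its position is*
$$\varphi_{k,n}=\frac{\alpha_k(\ell_k+v_{k,n+1},\theta_n)}{\gamma_k\varrho_n}.$$
*The optimal utility is $-Ce^{v_{k,0}}$, where $C>0$ depends on neither the price system nor $g_k$.*

*Proof.* See Appendix A.1. The finite-horizon case of the tree model is due to [11]. ∎

In the infinite-horizon problem we call $f_k=rv_{k,0}$ the *loss* of population $k$. Its members are as well off as if they had no risky asset and an income falling surely by $f_k/\gamma_k$ per period.

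### 2.3 Mean-field equilibrium

Let $L\in\mathbb R$ measure the external supply. In the Radner model we take $L=0$.

**Definition 2.1.** A price system is an *equilibrium* if, at every node,
$$\sum_k\mu_k\varphi_{k,n}=\frac L{\varrho_n}\sum_k\frac{\mu_k}{\gamma_k}.$$

The supply is thus constant in forward value for the finite horizon, and in annuity value for the infinite horizon. Optimal positions do not depend on private shocks. The market therefore also clears exactly for finitely many price-taking agents in the proportions $\mu_k$.

For $x=(x_1,\dots,x_m)\in(\mathbb R^\Omega)^m$ define
$$\Theta(x)=L-\bar b-\sum_kw_k\big([x_k]_1-[x_k]_0\big),\qquad T_k(x)=U_k(x_k,\Theta(x)).$$
These maps are smooth, and for constant vectors $z\in\mathbb R^m$ they satisfy
$$T(x+z)=T(x)+z,\qquad\Theta(x+z)=\Theta(x).\tag{2.1}$$
By Proposition 2.1, the equilibria are exactly the processes $\theta_n=\Theta(\ell+v_{n+1})$, where $v$ solves
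$$v_n=T(\ell+v_{n+1}),\quad v_N=\psi\qquad\text{(finite horizon)},\tag{2.2}$$
$$\beta v_n=T(\ell+v_{n+1}),\quad v\text{ bounded}\qquad\text{(infinite horizon)}.\tag{2.3}$$
Equation (2.2) has exactly one solution. Put $\theta^*=\Theta(\ell)$ and $f^*=T(\ell)$. The constant premium $\theta^*$ is the finite-horizon equilibrium for $\psi=0$. It is also an infinite-horizon equilibrium for every $r$, with loss vector $f^*$.

**Proposition 2.2.** *Let $m=1$. Then $\theta^*$ is the only infinite-horizon equilibrium. The finite-horizon equilibrium satisfies $|\theta_n-\theta^*|\le2\|\psi\|$ for all $n<N$.*

*Proof.* See Appendix A.2. ∎

The function $\theta\mapsto U_k(\ell_k,\theta)$ has a single critical point $\hat\theta_k$, which is its strict maximum. Denote the maximal value by $\hat f_k$. Thus $\hat\theta_k$ is the constant premium that population $k$ likes least. In the tree model,
$$\hat\theta_k=-b_k,\qquad\hat f_k=q[\ell_k]_1+(1-q)[\ell_k]_0 .$$
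In the Radner model, $\hat\theta_k=-b_k-[\ell_k]_1+[\ell_k]_0$ is the no-trade premium and $\hat f_k$ is the loss in autarky.

Call populations $j$ and $k$ *alike* if $\hat\theta_j=\hat\theta_k$ and $\ell_j-\ell_k$ is a function of $\sigma$ alone.

**Assumption 2.1.** $m\ge2$, and no two populations are alike.

**Remark 2.1.** If $j$ and $k$ are alike, then $U_j(\ell_j+x,\theta)-U_k(\ell_k+x,\theta)$ is constant in $(x,\theta)$, and so is the corresponding difference of demands. They can be merged by adding their weights and taking weighted averages of their exposures and biases. The substance of Assumption 2.1 is therefore that some two populations are not alike.

## 3 Equilibrium welfare

### 3.1 The folk theorem

Let $\mathcal E_r\subset\mathbb R^m$ be the set of loss vectors $rv_0$ of infinite-horizon equilibria. Following [9], define for $\lambda\in\mathbb R^m\setminus\{0\}$ the score
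$$\mathcal K(\lambda)=\sup\big\{\lambda\cdot T(\ell+y):\ y:\Omega\to\mathbb R^m,\ \ \lambda\cdot y(\omega)\le0\text{ for all }\omega\big\},$$
and set
$$\mathcal E=\{f\in\mathbb R^m:\lambda\cdot f\le\mathcal K(\lambda)\text{ for all }\lambda\ne0\}.$$

**Theorem 3.1.** *Suppose Assumption 2.1 holds.*

1. *The set $\mathcal E$ is compact and convex, with non-empty interior. Its greatest element in the coordinatewise order is $\hat f$.*
2. *$\mathcal E_r\subset\mathcal E$ for every $r>0$.*
3. *Each compact subset of the interior of $\mathcal E$ lies in $\mathcal E_r$ for all sufficiently small $r$.*

*In particular, $\mathcal E_r\to\mathcal E$ in the Hausdorff distance as $r\to0$.*

*Proof.* See Appendix A.3. ∎

### 3.2 The explicit limit set

Let $\underline f=w\cdot T(\bar\ell,\dots,\bar\ell)$, the average loss when all common exposures are pooled. Let $\Lambda$ be the set of vectors $\lambda$ with exactly one positive coordinate and $\sum_k\lambda_k\ge0$.

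When all $b_k$ vanish, $U_k=U$ does not depend on $k$, and we put $\mathcal R(x)=\max_\theta U(x,\theta)$. This equals $q[x]_1+(1-q)[x]_0$ in the tree model and $\log\mathbb E\,e^{x(\omega_1)}$ in the Radner model.

**Theorem 3.2.** *Suppose Assumption 2.1 holds. In the Radner model, assume also that all $b_k=0$ and*
$$\Big(1+\frac1{\min_kw_k}\Big)\max_k\big(\max\ell_k-\min\ell_k\big)\le-\log\max(p,1-p).\tag{3.1}$$
*Then*
$$\mathcal E=\{f:\ w\cdot f\ge\underline f,\ \ \lambda\cdot f\le\mathcal K(\lambda)\text{ for all }\lambda\in\Lambda\}.\tag{3.2}$$
*For $\lambda\in\Lambda$, with $s=\sum_k\lambda_k$ and $D=\sum_k\lambda_k\ell_k$,*
$$\mathcal K(\lambda)=\sup_\theta\Big\{q\,s[D/s]_1+(1-q)\,s[D/s]_0-\sum_k\lambda_kH(q|p_k)\Big\},\tag{3.3}$$
*where $s[D/s]_\sigma$ means $\max_\eta D(\sigma,\eta)$ if $s=0$. If all $b_k=0$, then*
$$\mathcal E=\Big\{(\Phi(\ell_k))_{k=1}^m:\ \Phi:\mathbb R^\Omega\to\mathbb R\text{ convex},\ \ \Phi\le\mathcal R,\ \ \sum_kw_k\Phi(\ell_k)\ge\underline f\Big\}.\tag{3.4}$$

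*Proof.* See Appendix A.4. ∎

### 3.3 Some implications

Each condition in (3.4) has a simple reading. The loss is convex in the exposure because an agent can mix the strategies of others. It is at most $\mathcal R$, the loss at the least favourable premium. Its average is at least the loss under pooling. In the limit, equilibrium imposes nothing further on welfare.

In the Radner model of Theorem 3.2 we have $\underline f=\mathcal R(\bar\ell)$. The choice $\Phi=\mathcal R$ gives autarky. The tangent plane to $\mathcal R$ at $\bar\ell$ gives the stationary equilibrium with a complete set of claims on the public shock. A single asset can thus be almost useless in one equilibrium and almost complete the market for common risk in another.

## 4 Equilibrium price dynamics

### 4.1 The entropy criterion

Define the *slack* of a premium $\theta$ by
$$\Sigma(\theta)=w\cdot\hat f-P^\theta\bar\ell+\sum_kw_kH(p|p_k)+L(p-q)-H(p|q).\tag{4.1}$$
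The term $H(p|q)$ is the maximal expected logarithmic excess return, familiar from entropy bounds on pricing kernels [2]. The condition $\Sigma\ge0$ bounds it in terms of the agents' risks, their biases and the supply.

A *target* is any price system $\tilde\theta$, with conditional expectations $\tilde{\mathbb E}_n$. Put
$$s_n^{(h)}=\frac1h\sum_{j=0}^{h-1}\tilde{\mathbb E}_n\Sigma(\tilde\theta_{n+j}),\qquad
\underline\Sigma(\tilde\theta)=\sup_{h\ge1}\,\inf s_n^{(h)},\qquad
\overline\Sigma(\tilde\theta)=\inf_{h\ge1}\,\sup s_n^{(h)},$$
where the inner extrema run over all dates and nodes.

Suppose that $\tilde\theta_n$ is a fixed function of a fixed number of recent shocks. Those shocks form an irreducible finite Markov chain, so $\underline\Sigma$ and $\overline\Sigma$ both equal the stationary mean of $\Sigma(\tilde\theta_n)$. For arbitrary path dependence, the condition $\inf\Sigma(\tilde\theta_n)>0$ implies $\underline\Sigma>0$.

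**Assumption 4.1.** The target satisfies $\underline\Sigma(\tilde\theta)>0$ and $\inf|\tilde\theta_n|>0$.

If the first condition holds, the second can be arranged by an arbitrarily small uniform change of the target.

**Theorem 4.1.** *Consider the infinite-horizon economy under Assumption 2.1.*

1. *For every $r>0$, every equilibrium satisfies*
$$\liminf_{N\to\infty}\frac1N\sum_{n<N}\Sigma(\theta_n)\ge0\qquad\mathbb P\text{-a.s.}\tag{4.2}$$
2. *If $\overline\Sigma(\tilde\theta)<0$, there is $c>0$ such that every equilibrium, at every $r>0$, satisfies*
$$\liminf_{N\to\infty}\frac1N\sum_{n<N}\mathbb P(\theta_n\ne\tilde\theta_n)\ge c .$$
3. *If Assumption 4.1 holds, there are $r_0,c,C>0$ such that for each $r\le r_0$ some equilibrium satisfies $\|\theta\|\le C$ and*
$$\mathbb P(\theta_n\ne\tilde\theta_n)\le Ce^{-c/r}\qquad\text{for all }n\ge0 .$$

*Proof.* See Appendix A.5. ∎

### 4.2 Some implications

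The equilibrium in part 3 can be coupled with the target until their premia first differ. The laws of the first $N$ shocks are therefore within total variation distance $CNe^{-c/r}$. The two cannot be told apart over exponentially long samples.

Momentum, mean reversion and cycles in the premium are all attainable in the same economy, provided they satisfy Assumption 4.1. In our construction, what changes from one target to another is the agents' correct anticipation of rare episodes in which the rule is abandoned. This resembles the rare-event mechanism of Rietz [24], except that the episodes are produced by the equilibrium and involve no change in fundamentals.

## 5 Sensitivity to terminal liabilities

We now return to the finite horizon, where the equilibrium is unique. The strongest conclusion needs one more condition.

**Assumption 5.1.** $m\ge2$; for $j\ne k$, the difference $\ell_j-\ell_k$ is not a function of $\sigma$ alone; and $\theta^*\ne\hat\theta_k$ for every $k$.

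This implies Assumption 2.1. It holds for an open dense set of exposures, because $\theta^*-\hat\theta_k$ is a non-constant analytic function of $\ell$. In the tree model, the last condition says that every population perceives a non-zero premium in the unperturbed equilibrium.

**Theorem 5.1.** *Consider the finite-horizon economy with any $r\ge0$.*

1. *For all $N$ and $\psi$, the equilibrium satisfies $\mathbb E\sum_{n<N}\Sigma(\theta_n)\ge-2\|\psi\|$.*
2. *Under Assumptions 2.1 and 4.1, there are $c,C>0$ with the following property. For every $N$ there is $\psi$ with $\|\psi\|\le C$ whose equilibrium satisfies, for all $0\le K\le N$,*
$$\mathbb P\big(\theta_n=\tilde\theta_n\text{ for all }n<N-K\big)\ge1-Ce^{-cK}.\tag{5.1}$$
3. *Under Assumptions 5.1 and 4.1, there are $c,C>0$ with the following property. For every pair $0\le K\le N$ there is $\psi$ with*
$$\|\psi\|\le Ce^{-cK}$$
*whose equilibrium satisfies (5.1) for that $K$.*

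*Proof.* See Appendix A.7. ∎

Part 3 should be compared with Proposition 2.2. With one population, an error $\varepsilon$ in the liabilities moves the premium by at most $2\varepsilon$. With two generic populations, it can replace the premium by any target satisfying Assumption 4.1 on all but the last $O(\log(1/\varepsilon))$ dates, with probability at least $1-\varepsilon$.

The amplification has a computable lower bound. Let $J(\omega)$ be the $m\times m$ matrix with entries $\partial T_k/\partial x_j(\omega)$ at $x=\ell$, and put
$$\beta_c=\min_{|\lambda|=1}\sum_{\omega\in\Omega}|J(\omega)^\top\lambda| .$$

**Proposition 5.1.** *Under Assumption 5.1, $\beta_c>1$. For $0<r<\beta_c-1$, the set $\mathcal E_r$ contains a neighbourhood of $f^*$.*

*Proof.* See Appendix A.6. ∎

## 6 Path-dependent endowments, biases and order flow

The results on prices extend beyond time-homogeneous data. Let $g_k$, $b_k$ and $L$ depend on the date and the public history, with uniform bounds. Each node then has its own datum $(\ell_n,b_n,L_n)$ and maps $U_{k,n}$ and $T_n$. Proposition 2.1 holds with the same proof.

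For the infinite horizon, let $\hat v$ be the bounded solution of the decoupled equations
$$\beta\hat v_{k,n}=\max_\theta U_{k,n}(\ell_{k,n}+\hat v_{k,n+1},\theta),$$
and put $\hat\ell_n=\ell_n+\hat v_{n+1}-\beta\hat v_n$. For the finite horizon, replace $\beta$ by $1$ in both formulas and set $\hat v_N=0$. We call $(\hat\ell_n,b_n,L_n)$ the *normalized datum*, and let $\Sigma_n$ be its slack (4.1).

**Theorem 6.1.** *Inequality (4.2) and Theorem 5.1(1) hold with $\Sigma_n$ in place of $\Sigma$.*

*Moreover, fix $\varepsilon>0$ and a compact set $\mathcal D$ of data satisfying Assumption 2.1. Suppose that all normalized data lie in $\mathcal D$ and that, at every node,*
$$\varepsilon\le|\tilde\theta_n|\le1/\varepsilon,\qquad\Sigma_n(\tilde\theta_n)\ge\varepsilon .$$
*Then the conclusions of Theorems 4.1(3) and 5.1(2) hold, with constants that are uniform over such economies and targets.*

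*Proof.* See Appendix A.8. ∎

## 7 An example and implications

Consider the tree model with $q=\frac12$, $L=0$, and $\eta=\pm1$ equally likely. Take two unbiased populations of equal weight. With time step $\Delta$ and constants $a_S,a_Y>0$, let
$$\ell_{1,2}(\sigma,\eta)=\sqrt\Delta\,\big(-a_S(2\sigma-1)\pm a_Y\eta\big).$$
Both populations gain when the stock rises, and they have opposite exposures to the untraded factor. Assumption 5.1 holds, $\theta^*=2a_S\sqrt\Delta$, and
$$\Sigma(\theta)=\log\big(\cosh(a_S\sqrt\Delta)\cosh(a_Y\sqrt\Delta)\big)-H\big(p(\theta)\,|\,p(\theta^*)\big).$$
The criterion thus describes a relative entropy ball around the unperturbed law.

The premium $\theta=2\mathsf s\sqrt\Delta$ has annual Sharpe ratio $\mathsf s+O(\Delta)$, and
$$\Sigma(\theta)=\tfrac\Delta2\big(a_S^2+a_Y^2-(\mathsf s-a_S)^2\big)+O(\Delta^2).$$
For $a_S=0.4$ and $a_Y=0.3$, the unperturbed Sharpe ratio is $0.4$. Every non-zero constant ratio in $(-0.1,\,0.9)$ satisfies Assumption 4.1 for small $\Delta$. At a volatility of 15%, these are excess returns between −1.5% and 13.5%, around an unperturbed value of 6%.

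To compute $\beta_c$, put $t_S=\tanh(a_S\sqrt\Delta)$ and $t_Y=\tanh(a_Y\sqrt\Delta)$. Differentiation gives
$$J(\sigma,\eta)=\tfrac14\Big(I+(2\sigma-1)\tfrac{t_S}2\mathbf 1\mathbf 1^\top\Big)\big(I+\eta\,t_Y\operatorname{diag}(1,-1)\big).$$
For $\lambda=(\cos\phi,\sin\phi)$, a second-order expansion yields, uniformly in $\phi$,
$$\sum_\omega|J(\omega)^\top\lambda|=1+\Delta\Big(\frac{a_S^2}8\cos^22\phi+\frac{a_Y^2}2\sin^22\phi\Big)+o(\Delta).$$
Hence $\beta_c=1+\Delta\min(a_S^2/8,\,a_Y^2/2)+o(\Delta)$. With the values above, any positive annual interest rate below 2% gives a continuum of equilibria once $\Delta$ is small. This threshold concerns multiplicity only. The rate $r_0$ in Theorem 4.1 depends on the target and may be much smaller.

## 8 Concluding remarks and future research directions

For heterogeneous exponential agents facing an untraded common shock, the robust long-run predictions of market clearing are the set $\mathcal E$ and the entropy inequality. The premium computed by backward induction is one of many that are compatible with nearly the same data.

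Several limits of the analysis suggest further work. The interest rate is exogenous, as in [11], and we do not treat a closed economy in which the bond market also clears. We use finitely many populations, so a continuum of exposures and persistent private states remain open. Our constants refer to a fixed one-period tree, and we claim no uniformity as its time step tends to zero.

Finally, the perturbations in Theorem 5.1 are chosen for the target and depend on the whole public history. The theorem describes the worst case. It would be useful to know how the equilibrium responds to perturbations that depend only on terminal values.

## Appendix A. Proofs of main results

We write $\mathbf e_k$ for the coordinate vectors of $\mathbb R^m$ and $\mathbf 1=(1,\dots,1)$. We fix a non-constant function $\nu$ on $E$ with $\pi$-mean zero.

### A.1 Proof of Proposition 2.1

Direct minimization gives
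$$U_k(x,\theta)=\min_{\alpha\in\mathbb R}\log\Big(p_ke^{-\alpha(1-q)+[x]_1}+(1-p_k)e^{\alpha q+[x]_0}\Big),\tag{A.1}$$
with unique minimizer $\alpha_k(x,\theta)$. In this proof we drop $k$ and use the agent's own measure and filtration.

For the finite horizon, consider
$$\exp\Big(-\gamma\Big(\beta^{N-n}X_n+\sum_{j\le n}g(\omega_j,\zeta_j)\Big)+v_n\Big).$$
Integrate out $\zeta_{n+1}$ and apply (A.1). This process is a submartingale for every strategy, and a martingale only for the stated one. Its terminal value is minus the agent's utility, which proves the claim.

For the infinite horizon, $U(\cdot,\theta)$ is monotone and commutes with the addition of constants. It is therefore 1-Lipschitz in the supremum norm, and $v$ exists uniquely by contraction. Let $\varphi^*$ be the stated position and put
$$\iota=\frac{\log(\beta\delta)}r,\qquad c_n^*=\frac r\beta X_n^*+e_n-\frac{v_n+\iota}\gamma .$$
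Then $X^*$ has uniformly bounded increments, so the plan is admissible. Write $q_n=q(\theta_n)$ and $\alpha_n=\gamma r\varphi_n^*/\beta$. The process $M_n=(\beta\delta)^ne^{-\gamma c_n^*}$ satisfies
$$\frac{M_{n+1}}{M_n}=\exp\big(-\beta v_n-\alpha_n(\sigma_{n+1}-q_n)-\gamma g(\omega_{n+1},\zeta_{n+1})+v_{n+1}\big).$$
By (A.1) and its first-order condition, $M$ is a martingale and $\mathbb E_n[M_{n+1}(\sigma_{n+1}-q_n)]=0$.

For another admissible plan, put $D_n=\beta^{-n}(X_n-X_n^*)$. The budget equation gives
$$\sum_{n<N}\beta^{-n}\mathbb E[M_n(c_n-c_n^*)]=-\mathbb E[M_ND_N]\le M_0\|D_N^-\|\longrightarrow0 .$$
The discounted marginal utility at $c_n^*$ is $\gamma\beta^{-n}M_n$. By strict concavity, the other plan is strictly worse unless $c=c^*$.

If $c=c^*$, then $MD$ is a martingale of mean zero. Since $\|D_N^-\|\to0$, we get $D_n\ge0$, hence $D_n=0$ and $\varphi=\varphi^*$. The optimal utility is $-(\beta/r)e^{-\gamma c_0^*}$, which has the stated form. ∎

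### A.2 The one-period map and proof of Proposition 2.2

**Lemma A.1.** *Put $A_\sigma=\sum_kw_k[x_k]_\sigma$. Then $w\cdot T(x)=G(A_0,A_1)$, where the partial derivatives of $G$ are positive and sum to one. Moreover, for every $y$ and $\theta=\Theta(\ell+y)$,*
$$w\cdot T(\ell+y)\ge w\cdot\hat f-\Sigma(\theta)+P^\theta(w\cdot y).\tag{A.2}$$

*Proof.* We have
$$G=qA_1+(1-q)A_0-\sum_kw_kH(q|p_k),\qquad\text{evaluated at }\theta=L-\bar b-A_1+A_0 .$$
Clearly $\partial_0G+\partial_1G=1$. In the tree model, $\partial_\theta H(q|p_k)=p_k-q$, so $\partial_1G=\sum_kw_kp_k\in(0,1)$. In the Radner model, the derivative of the displayed expression in $q$ is $A_1-A_0+\theta+\bar b=L=0$. So $\partial_1G=q\in(0,1)$.

Next, use the elementary identity
$$(p-q)(\theta+b_k)-H(q|p_k)=H(p|q)-H(p|p_k).\tag{A.3}$$
It gives
$$G=pA_1+(1-p)A_0+H(p|q)-\sum_kw_kH(p|p_k)-L(p-q).$$
For $x=\ell+y$, Jensen's inequality gives $pA_1+(1-p)A_0\ge P^\theta(\bar\ell+w\cdot y)$. This is (A.2). ∎

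*Proof of Proposition 2.2.* For $m=1$, Lemma A.1 shows that $T$ is monotone. By (2.1) it is 1-Lipschitz in the supremum norm. So (2.3) has a unique solution, and the solution of (2.2) satisfies $|v_n-(N-n)f^*|\le\|\psi\|$. The formula for $\Theta$ gives the bound on the premium. ∎

For later use, the gradient of $U_k(\cdot,\theta)$ at $\ell_k$ is the probability
$$Q_k(\sigma,\eta)=q^\sigma(1-q)^{1-\sigma}\pi(\eta)e^{\ell_k(\sigma,\eta)-[\ell_k]_\sigma}.\tag{A.4}$$
We have $Q_j=Q_k$ if and only if $\ell_j-\ell_k$ is a function of $\sigma$ alone.

### A.3 Proof of Theorem 3.1

By (2.1),
$$\mathcal K(\lambda)=\sup_y\Big\{\lambda\cdot T(\ell+y)-\max_\omega\lambda\cdot y(\omega)\Big\}.\tag{A.5}$$
Thus $\mathcal K$ is lower semicontinuous and positively homogeneous.

The next lemma shows that market clearing constrains the score only in the directions $\pm w$.

**Lemma A.2.** *If $\lambda$ is not a multiple of $w$, then*
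$$\mathcal K(\lambda)=\sup\Big\{\sum_k\lambda_kU_k(\ell_k+y_k,\theta):\ \theta\in\mathbb R,\ \ \lambda\cdot y\le0\Big\}.\tag{A.6}$$

*Proof.* The inequality $\le$ is clear. Choose $\xi\in\mathbb R^m$ with $\lambda\cdot\xi=0$ and $w\cdot\xi=1$. Replacing $y$ by $y+t\sigma\xi$ changes neither $\lambda\cdot y$ nor the sum in (A.6) at fixed $\theta$. It changes $\Theta(\ell+y)$ by $-t$. So we can arrange that $\Theta(\ell+y)=\theta$. ∎

**Lemma A.3.** *Under Assumption 2.1:*

- *(a) $\mathcal K(\lambda)=\infty$ if $\lambda$ has at least two positive coordinates.*
- *(b) $\mathcal K(\mathbf e_k)=\hat f_k$ and $\mathcal K(-w)=-\underline f$.*
- *(c) $\mathcal K(\lambda)>\lambda\cdot\hat f$ unless $\lambda$ is a positive multiple of some $\mathbf e_k$.*
- *(d) $\hat f-\varepsilon\mathbf 1$ is an interior point of $\mathcal E$ for all small $\varepsilon>0$.*

*Proof.* (a) Suppose $\lambda_j,\lambda_k>0$. Take $y_j=t\nu/\lambda_j$, $y_k=-t\nu/\lambda_k$, and all other components zero. As $t\to\infty$, both $[\ell_j+y_j]_\sigma$ and $[\ell_k+y_k]_\sigma$ tend to infinity for each $\sigma$. If $\lambda$ is not a multiple of $w$, apply (A.6). Otherwise use $G(A_0,A_1)\ge\min(A_0,A_1)+G(0,0)$.

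(b) The first claim follows from (A.6) and the monotonicity of $U_k$. For the second, let $w\cdot y\ge0$. Hölder's inequality gives $\sum_kw_k[\ell_k+y_k]_\sigma\ge[\bar\ell]_\sigma$. Hence $w\cdot T(\ell+y)\ge\underline f$ by Lemma A.1. Equality holds for $y_k=\bar\ell-\ell_k$.

(c) By (a), three cases remain.

First, let $\lambda=\mathbf e_k-\sum_{i\ne k}\tau_i\mathbf e_i$, with $\tau\ge0$ and some $\tau_j>0$. In (A.6), the choice $\theta=\hat\theta_k$ and $y=0$ gives at least $\lambda\cdot\hat f$. It gives strictly more if $\hat\theta_j\ne\hat\theta_k$. Otherwise Assumption 2.1 provides $\omega$ with $Q_j(\omega)\ne Q_k(\omega)$. Take $y_j=t1_{\{\omega\}}$ and $y_k=\tau_jy_j$. Then $\lambda\cdot y=0$, and the sum in (A.6) has derivative $\tau_j(Q_k(\omega)-Q_j(\omega))\ne0$ at $t=0$. So it can be increased.

Second, let $\lambda\le0$ not be a multiple of $w$. Take $y=0$ and $\theta\notin\{\hat\theta_1,\dots,\hat\theta_m\}$ in (A.6). Then $U_k(\ell_k,\theta)<\hat f_k$ for all $k$, which gives the claim.

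Third, let $\lambda=-w$. We have $\underline f\le w\cdot T(\ell)\le w\cdot\hat f$. Equality on the left forces equality in Hölder's inequality, so all differences $\ell_j-\ell_k$ depend on $\sigma$ alone. Equality on the right forces $\hat\theta_k=\theta^*$ for all $k$. By Assumption 2.1 these cannot both occur.

(d) On the unit sphere, $\mathcal K(\lambda)-\lambda\cdot\hat f$ is lower semicontinuous and non-negative. By (c), it has a positive lower bound on the compact subset where $\lambda\cdot\mathbf 1\le0$. For small $\varepsilon>0$, the function $\mathcal K(\lambda)-\lambda\cdot\hat f+\varepsilon\lambda\cdot\mathbf 1$ is therefore positive on the whole sphere. By lower semicontinuity it is bounded away from zero. ∎

**Lemma A.4 (steering).** *Let $B$ be a compact subset of the interior of $\mathcal E$. There are $c_0,M,R>0$ such that for all $f\in B$ and $z\in\mathbb R^m$, some $y$ satisfies*
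$$T(\ell+y)=f,\qquad\|y\|\le M,\qquad\|z+y\|\le\max(|z|-c_0,\,R).$$

*Proof.* For $f\in B$ and $|\lambda|=1$ we have $\lambda\cdot f<\mathcal K(\lambda)$. By (A.5), some $y'$ satisfies
$$\lambda\cdot T(\ell+y')-\max_\omega\lambda\cdot y'(\omega)-\lambda\cdot f>0 .$$
The left side is continuous in $(f,\lambda)$. By compactness, finitely many $y'$ serve all pairs, with the left side at least some $2c_0>0$. Put $y=y'+f-T(\ell+y')$. Then $T(\ell+y)=f$ and $\lambda\cdot y\le-2c_0$. Also $\|y\|\le M$ for a constant $M\ge2c_0$.

Apply this with $\lambda=z/|z|$, or with any unit vector if $z=0$. We get
$$\|z+y\|^2\le|z|^2-4c_0|z|+M^2 .$$
If $|z|\ge M^2/(2c_0)$, this gives $\|z+y\|\le|z|-c_0$. Otherwise $\|z+y\|\le R:=M^2/(2c_0)+M$. ∎

*Proof of the theorem.* The set $\mathcal E$ is closed and convex. By Lemma A.3(b) it lies in the bounded set $\{f\le\hat f,\ w\cdot f\ge\underline f\}$. Parts (b) and (c) give $\hat f\in\mathcal E$, and (d) gives an interior point. This proves part 1.

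Let $v$ solve (2.3), and let $S$ be the supremum of $\lambda\cdot v_n$ over all nodes. By (A.5), $\beta S\le\mathcal K(\lambda)+S$. Hence $r\lambda\cdot v_0\le\mathcal K(\lambda)$, which proves part 2.

For part 3, let $B$ be a closed $\varepsilon$-neighbourhood of the given compact set, still inside the interior of $\mathcal E$. Take $R$ from Lemma A.4 and let $r\le\varepsilon/R$. For $f$ in the given set, start from $z_0=0$. At a node with $|z_n|\le R$, apply the lemma to $(f+rz_n,z_n)$ and put $z_{n+1}=z_n+y$. Then $\|z_{n+1}\|\le R$, so the construction continues forever. The bounded process $v_n=f/r+z_n$ satisfies
$$T(\ell+v_{n+1})=v_n+f+rz_n=\beta v_n .$$
Thus $f\in\mathcal E_r$. Hausdorff convergence follows because $\mathcal E$ is the closure of its interior. ∎

### A.4 Proof of Theorem 3.2

*Formula (3.3).* Normalize $\lambda=\mathbf e_k-\sum_{j\ne k}\tau_j\mathbf e_j$, so that $s=1-\sum_j\tau_j\ge0$. With $x=\ell+y$, the constraint in (A.6) reads $x_k\le\sum_j\tau_jx_j+D$. Hölder's inequality gives
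$$[x_k]_\sigma-\sum_j\tau_j[x_j]_\sigma\le s[D/s]_\sigma .$$
For $s>0$, equality holds when every component of $x$ equals $D/s$. For $s=0$, it is approached by $x_j=tD$ and $x_k=(t+1)D$ as $t\to\infty$. This proves (3.3).

*Formula (3.2).* Call its right side $\mathcal E'$. By Lemma A.3, $\mathcal E\subset\mathcal E'$. For the reverse inclusion it suffices to check $\lambda\cdot f\le\mathcal K(\lambda)$ on $\mathcal E'$ when $s=\sum_k\lambda_k<0$, $\lambda$ is not a multiple of $w$, and $\lambda$ has at most one positive coordinate.

In the tree model, $H(q|p_k)=(1-q)\theta+O(1)$ as $\theta\to\infty$. So (A.6) with $y=0$ gives $\mathcal K(\lambda)=\infty$.

In the Radner model, let $o=\max_k(\max\ell_k-\min\ell_k)$ and $f\in\mathcal E'$. We have $f\le\hat f$, $\min\ell_j\le\hat f_j\le\max\ell_j$ and $\underline f\ge\sum_jw_j\min\ell_j$. Therefore
$$w_j(\hat f_j-f_j)\le w\cdot\hat f-\underline f\le o .$$
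With (3.1), this gives
$$f_j\ge\max\ell_j+\log\max(p,1-p)\qquad\text{for all }j.\tag{A.7}$$

If $\lambda\le0$, take $y=0$ and let $q\to1$ in (A.6). Then $U_j\to[\ell_j]_1+\log p\le f_j$, so $\mathcal K(\lambda)\ge\lambda\cdot f$.

Otherwise normalize $\lambda=\mathbf e_k-(1+|s|)\tau$, where $\tau$ is a probability vector with $\tau_k=0$. Let $\omega^*=(\sigma^*,\eta^*)$ maximize $\ell_k-\tau\cdot\ell$. Take
$$y_j=-t1_{\{\eta\ne\eta^*\}}\quad(j\ne k),\qquad y_k=-(1+|s|)\,t1_{\{\eta\ne\eta^*\}}.$$
Then $\lambda\cdot y=0$. As $t\to\infty$ and $q\to\sigma^*$, each $U_j$ tends to
$$a_j:=\ell_j(\omega^*)+\log\mathbb P(\omega_1=\omega^*),$$
and $a_j\le f_j$ by (A.7). By (3.3), $a_k-\tau\cdot a=\mathcal K(\mathbf e_k-\tau)\ge f_k-\tau\cdot f$. Hence
$$\mathcal K(\lambda)\ge(a_k-\tau\cdot a)-|s|\,\tau\cdot a\ge\lambda\cdot f .$$

*Formula (3.4).* With all $b_k=0$, formula (3.3) equals $s\mathcal R(D/s)$ for $s>0$ and $\lim_{t\to\infty}\mathcal R(tD)/t$ for $s=0$.

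Let $f_k=\Phi(\ell_k)$ with $\Phi\le\mathcal R$ convex. For $s>0$, the constraint in direction $\lambda\in\Lambda$ follows from $\ell_k=\sum_j\tau_j\ell_j+s(D/s)$. For $s=0$, put $x=\sum_j\tau_j\ell_j$. Then $\Phi(x)\le\sum_j\tau_jf_j$, and the constraint follows from
$$\Phi(x+D)-\Phi(x)\le\lim_{t\to\infty}\frac{\mathcal R(x+tD)-\Phi(x)}t=\mathcal K(\lambda).$$

Conversely, for $f\in\mathcal E$ define
$$\Phi(x)=\inf\Big\{t_0\mathcal R(x_0)+\sum_{j=1}^mt_jf_j:\ x=t_0x_0+\sum_{j=1}^mt_j\ell_j,\ \ t_0>0,\ t_j\ge0,\ \sum_{j=0}^mt_j=1\Big\}.$$
This function is convex and at most $\mathcal R$. Given a representation of $\ell_k$, apply the constraint with $\tau_j=t_j/(1-t_k)$ and $s=t_0/(1-t_k)$. It shows that $\Phi(\ell_k)\ge f_k$. Taking $x_0=\ell_k$ and $t_k=1-t_0\to1$ gives equality. Finally, a convex function that is nowhere $+\infty$ and finite at one point is finite everywhere. ∎

### A.5 Proof of Theorem 4.1

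**Part 1.** From $T_k(\ell+y)\le\hat f_k+\max y_k$ and (2.3), we obtain $rv_{k,n}\le\hat f_k$ at every node. Then (A.2) gives
$$\Sigma(\theta_n)\ge\mathbb E_n[w\cdot v_{n+1}]-w\cdot v_n .\tag{A.8}$$
The sum of the right side over $n<N$ is a bounded term plus a martingale with bounded increments. It is almost surely $o(N)$, which proves (4.2).

**Part 2.** For a block length $h$, write $s_n=s_n^{(h)}$ and define the bounded public process
$$\chi_n=\sum_{j=0}^{h-1}\Big(1-\frac{j+1}h\Big)\tilde{\mathbb E}_n\Sigma(\tilde\theta_{n+j}).$$
It satisfies
$$\Sigma(\tilde\theta_n)+\tilde{\mathbb E}_n\chi_{n+1}-\chi_n=s_n .\tag{A.9}$$
Choose $h$ so that $s_n\le-\varepsilon<0$ at every node. The function $\Sigma$ is bounded above on $\mathbb R$, because $H(p|p_k)\le|b_k|$.

Consider $\Sigma(\theta_n)+\mathbb E_n\chi_{n+1}-\chi_n$. It is at most $-\varepsilon$ where $\theta_n=\tilde\theta_n$. Elsewhere it is at most a constant $C>0$ that depends on neither $r$ nor the equilibrium. By (A.8), the expectation of its sum over $n<N$ is bounded below uniformly in $N$. The claim follows with $c=\varepsilon/(C+\varepsilon)$.

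**Part 3.** Steering keeps continuation values bounded on every path, but gives no control over the premium. We now build a second kind of step. It fixes the premium and controls continuation values in conditional mean.

**Lemma A.5.** *Let $\theta\ne0$, $f\in\mathbb R^m$ and $a\in[0,\infty)^m$. There is $y$, continuous in $(\theta,f,a)$, with*
$$T(\ell+y)=f,\qquad\Theta(\ell+y)=\theta,\qquad P^\theta y=\Sigma(\theta)\mathbf 1-(\hat f-f)-a .$$

*Proof.* Since $\theta\ne0$, we have $p\ne q$. Put
$$d_k=\frac{\Sigma(\theta)-\hat f_k-H(q|p_k)+P^\theta\ell_k}{p-q}.$$
By (4.1) and (A.3), $\sum_kw_kd_k=L-\bar b-\theta$.

The map $t\mapsto\log\sum_\eta\pi(\eta)e^{t\nu(\eta)}$ is a homeomorphism of $[0,\infty)$. Let $t_k$ be the preimage of $a_k$, and set $x_k(\sigma,\eta)=d_k\sigma+t_k\nu(\eta)$. Then
$$\Theta(x)=\theta,\qquad T_k(x)=qd_k+a_k-H(q|p_k).$$
Take $y=x-\ell+f-T(x)$. The first two identities follow from (2.1). For the third,
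$$P^\theta y_k=(p-q)d_k-P^\theta\ell_k+f_k-a_k+H(q|p_k)=\Sigma(\theta)-\hat f_k+f_k-a_k .\qquad∎$$

By Assumption 4.1, choose $h$ and $\varepsilon>0$ with $s_n\ge2\varepsilon$ at every node. Let $\chi$ be as in (A.9). By Lemma A.3(d), the interior of $\mathcal E$ contains a closed ball $B$ on which $0\le\hat f_k-f_k\le\varepsilon$ for all $k$. Let $f^\circ$ be its centre and $\varepsilon_1$ its radius. Take $c_0$ and $R$ from Lemma A.4.

At a node with state $z_n\in\mathbb R^m$ and a given $f\in B$, we put $z_{n+1}=z_n+y$ and $\theta_n=\Theta(\ell+y)$, where $y$ is chosen in one of two ways.

- A *steering step* uses Lemma A.4.
- A *tracking step* uses Lemma A.5 with $\theta=\tilde\theta_n$ and
$$a=s_n\mathbf 1-(\hat f-f)+\varepsilon\frac{V_n}{|V_n|},\qquad V_n:=z_n+\chi_n\mathbf 1,$$
with the convention $0/|0|=0$.

The vector $a$ is non-negative and bounded. The target takes values in a compact subset of $\mathbb R\setminus\{0\}$. So one constant $M$ bounds $\|y\|$ for both kinds of step, and $\theta$ is bounded by a fixed constant.

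**Lemma A.6.** *Start from $z_0=0$ and choose $f\in B$ and the kind of step at each node. Let $I_n$ be the indicator of a tracking step. Suppose that tracking is resumed after steering only when $|z_n|\le R$. Then, under the law defined by $\theta$,*
$$\mathbb P(I_n=1,\ |z_{n+1}|>x)\le Ce^{-\kappa x}\qquad(x\ge0),$$
*where $C,\kappa>0$ depend on neither $n$ nor the choices made.*

*Proof.* The increments of $V$ are bounded by some $M_1\ge\varepsilon$. At a tracking node the one-step law is that of the target. Lemma A.5 and (A.9) therefore give
$$\mathbb E_n[V_{n+1}-V_n]=-\varepsilon V_n/|V_n| .$$
Use the inequality $|V+x|\le|V|+V\cdot x/|V|+|x|^2/(2|V|)$. When $|V_n|\ge M_1^2/\varepsilon$, it yields
$$\mathbb E_n\big[|V_{n+1}|-|V_n|\big]\le-\varepsilon/2 .$$

We now apply the standard exponential drift argument [15]. Take $\kappa=\varepsilon/(4M_1^2)$ and use $e^t\le1+t+t^2$ for $|t|\le1$. At every tracking node,
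$$\mathbb E_ne^{\kappa|V_{n+1}|}\le(1-\kappa\varepsilon/4)\,e^{\kappa|V_n|}+C .\tag{A.10}$$
Put $W_n=\mathbb E[I_ne^{\kappa|V_n|}]$. If $I_{n+1}=1$, then $I_n=1$ or $|V_{n+1}|\le R+\sqrt m\|\chi\|$. Hence $W_{n+1}\le(1-\kappa\varepsilon/4)W_n+C'$, and $W_n$ is uniformly bounded. By (A.10), so is $\mathbb E[I_ne^{\kappa|V_{n+1}|}]$. Markov's inequality finishes the proof. ∎

To prove part 3, put $\bar z=\varepsilon_1/(2r)$, and take $r$ so small that $\bar z\ge\max(R,M)$. Use $f=f^\circ+rz_n$ at each node. Track until $|z_n|>\bar z$, then steer until $|z_n|\le R$, and repeat.

By induction $|z_n|\le2\bar z$ at every node, so $f$ always lies in $B$. As in the proof of Theorem 3.1, $v_n=f^\circ/r+z_n$ solves (2.3). Thus $\theta$ is an equilibrium.

A spell of steering lasts at most $2\bar z/c_0+1$ steps. By Lemma A.6, the probability that one starts at a given date is at most $Ce^{-\kappa\bar z}$. Therefore
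$$\mathbb P(\theta_n\ne\tilde\theta_n)\le\mathbb P(I_n=0)\le(2\bar z/c_0+1)\,Ce^{-\kappa\bar z}\le C'e^{-c/r}.\qquad∎$$

### A.6 Proof of Proposition 5.1

By (2.1), $\sum_\omega J(\omega)=I$, so $\beta_c\ge1$. Suppose $\beta_c=1$. The equality case of the triangle inequality gives a unit vector $\lambda$ for which every $J(\omega)^\top\lambda$ is a multiple of $\lambda$. Hence
$$\frac d{dt}\Big|_{t=0}\lambda\cdot T(\ell+ty)=0\qquad\text{whenever }\lambda\cdot y\equiv0 .\tag{A.11}$$
We contradict this in each case.

If $\lambda=\pm\mathbf e_k$, take $y=\sigma\mathbf e_j$ with $j\ne k$. The derivative is $\mp w_j\,\partial_\theta U_k(\ell_k,\theta^*)$. It is non-zero because $\theta^*\ne\hat\theta_k$.

Otherwise $\lambda_j\lambda_k\ne0$ for some $j\ne k$. Evaluate (A.4) at $\theta^*$, and choose $\omega'=(\sigma',\eta')$ with $Q_j(\omega')\ne Q_k(\omega')$. Put
$$y=1_{\{\omega'\}}\big(\mathbf e_j/\lambda_j-\mathbf e_k/\lambda_k\big).$$
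If $\lambda$ is a multiple of $w$, then $A_{\sigma'}$ has a non-zero derivative along $y$, while $A_{1-\sigma'}$ is constant. By Lemma A.1 this contradicts (A.11). If $\lambda$ is not a multiple of $w$, add to $y$ a multiple of $\sigma\xi$, with $\xi$ as in Lemma A.2, so that the derivative of $\Theta$ vanishes. The derivative in (A.11) then equals $Q_j(\omega')-Q_k(\omega')\ne0$. Thus $\beta_c>1$.

The compact convex set $\{\sum_\omega J(\omega)y(\omega):\|y\|\le1\}$ has support function $\sum_\omega|J(\omega)^\top\lambda|$. It therefore contains the ball of radius $\beta_c$ about the origin.

Fix $\beta'\in[1,\beta_c)$ and $\rho\in(\beta'/\beta_c,1)$. Given $z\in\mathbb R^m$, choose $y$ with $\sum_\omega J(\omega)y(\omega)=\beta'z$ and $\|y\|\le(\beta'/\beta_c)|z|$. Put
$$z'=y+f^*+\beta'z-T(\ell+y).$$
By Taylor's formula, $\|z'-y\|=O(|z|^2)$. So there is $\varepsilon_2>0$ such that, for $|z|\le\varepsilon_2$,
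$$T(\ell+z')=f^*+\beta'z,\qquad\|z'\|\le\rho|z| .\tag{A.12}$$
Take $\beta'=\beta$ and iterate from any $|z_0|\le\varepsilon_2$. Then $v_n=f^*/r+z_n$ solves (2.3), so $f^*+rz_0\in\mathcal E_r$. ∎

### A.7 Proof of Theorem 5.1

**Part 1.** By (2.2) and (A.2),
$$w\cdot v_0\ge N\,w\cdot\hat f-\mathbb E\sum_{n<N}\Sigma(\theta_n)-\|\psi\| .$$
Backward induction also gives $v_{k,0}\le N\hat f_k+\|\psi\|$. Combining the two bounds proves the claim.

**Part 2.** For an integer $N'\ge0$, use the two kinds of step from Appendix A.5 with the constant choice $f=f^\circ$. Start from $z_0=0$. Track until the first date $\tau\le N'$ with $|z_\tau|>c_0(N'-\tau)$, and steer from then until $N'$.

If there is no such date, put $\tau=\infty$; in that case $z_{N'}=0$. Otherwise $|z_\tau|\le c_0(N'-\tau+1)+M$. Lemma A.4 then gives, on every path,
$$|z_{N'}|\le R':=\max(c_0+M,\,R).$$
By Lemma A.6, $\mathbb P(\tau=n)\le Ce^{-\kappa c_0(N'-n)}$. Summing over $n<N'-j$ gives
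$$\mathbb P\big(\theta_n=\tilde\theta_n\text{ for all }n<N'-j\big)\ge1-C'e^{-\kappa c_0j}.\tag{A.13}$$
Now take $N'=N$. The process $v_n=(N-n)f^\circ+z_n$ solves (2.2) with $\psi=z_N$. It therefore gives the unique equilibrium for that perturbation, and (A.13) is (5.1).

**Part 3.** Use (A.12) with $\beta'=1$, and put $t=\min(1,\varepsilon_2/R')$. For $|z|\le R'$, apply (A.12) to $tz$ and add the constant $(1-t)z$. By (2.1), we obtain $z'$ with
$$T(\ell+z')=f^*+z,\qquad\|z'\|\le\rho_1|z|,\qquad\rho_1:=1-t+t\rho<1 .\tag{A.14}$$
Let $K_1=\lfloor K/2\rfloor$ and $N'=N-K_1$. Use the construction of part 2 up to date $N'$, and (A.14) for the remaining $K_1$ steps. Define
$$v_n=\begin{cases}(N'-n)f^\circ+K_1f^*+z_n,&n\le N',\\[2pt](N-n)f^*+z_n,&n\ge N'.\end{cases}$$
This process solves (2.2) with $\psi=z_N$, and $\|\psi\|\le R'\rho_1^{K_1}$. Inequality (A.13) with $j=K-K_1\ge K/2$ gives (5.1). ∎

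### A.8 Proof of Theorem 6.1

The process $\hat v$ exists by contraction or by backward induction. By (2.1), a process $v$ solves the equilibrium recursion if and only if $v-\hat v$ solves it for the normalized data. The premia and the terminal value $\psi$ are the same in both recursions.

Every normalized datum has $\hat f=0$. The proofs of (4.2) and Theorem 5.1(1) use only (A.2) and the bound $T_k(\ell+y)\le\hat f_k+\max y_k$. They therefore apply node by node to $v-\hat v$.

For the remaining claims, restrict $\mathcal D$ to its compact subset where $\hat f=0$. By (A.5), the score is jointly lower semicontinuous in $\lambda$ and the datum. Repeat the proof of Lemma A.3(d) on the product of the unit sphere and $\mathcal D$. It gives one closed ball $B$, as close to $0$ as we wish, with $\lambda\cdot f<\mathcal K(\lambda)$ for all $f\in B$, all unit $\lambda$ and all data in $\mathcal D$.

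The compactness argument of Lemma A.4 now runs over the product of $B$, the unit sphere and $\mathcal D$. It yields uniform constants. The function $y$ in Lemma A.5 is also continuous in the datum, so tracking steps are uniformly bounded.

Take $h=1$, so that $\chi=0$ and $s_n=\Sigma_n(\tilde\theta_n)$, and use $\varepsilon/2$ in place of $\varepsilon$. Lemma A.6 and the constructions for Theorems 4.1(3) and 5.1(2) then apply to $v-\hat v$ without further change. ∎
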